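# Computing all solutions of monotone linear-quadratic generalized Nash equilibrium problems: a smoothed polynomial bound for a fixed number of coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized Nash equilibrium problem with shared constraints often has a continuum of solutions. We study the complexity of computing this entire set exactly. We consider monotone linear-quadratic games, jointly convex or not, with bounded private strategy sets, scaled data and a fixed total number of coupling constraints, where a shared constraint counts once for each player. The linear cost terms, the private right-hand sides and the coefficients of each player's own variables in that player's coupling constraints are independent random variables with densities bounded by $\phi$. We prove that the solution set is a union of polytopes whose expected number is polynomial in $\phi$ and in the numbers of variables and private constraints. After one monotone linear complementarity problem has been solved, a pivoting method lists these polytopes in an expected polynomial number of arithmetic operations. The result needs no Slater condition, multiplier bound or condition number. The degree of the polynomial must grow linearly with the number of coupling constraints. Without randomness, two players and one shared constraint suffice for exponentially many isolated solutions, and it is NP-hard to decide whether a non-normalized solution exists. For strongly monotone nonlinear games with separable coupling constraints and random private right-hand sides, we also bound the expected number of active sets among the solutions that satisfy a Slater condition with a given margin.

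**Keywords** Generalized Nash equilibrium problem · Jointly convex · Set of all solutions · Smoothed analysis · Pivoting method · Equilibrium selection

## 1 Introduction

We study generalized Nash equilibrium problems (GNEPs) with players $\nu=1,\dots,N$. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad C^\nu x^\nu\le d^\nu,\quad g^\nu(x):=A^\nu x^\nu+R^\nu x^{-\nu}-b^\nu\le0. \tag{1}$$

A vector $x$ is a *solution* if $x^\nu$ solves (1) for every $\nu$, and SOL denotes the set of all solutions.

The *private constraints* $C^\nu x^\nu\le d^\nu$ are collected in one system $Cx\le d$ with $p$ rows and a block diagonal matrix $C$. The *coupling constraints* are collected in $g=(g^1,\dots,g^N):\mathbb R^n\to\mathbb R^k$, where $k\ge1$. The case of main interest is the *jointly convex* one, in which all players share the same $m$ constraints $A^1x^1+\dots+A^Nx^N\le b$. Then $k=mN$.

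Except in Sect. 5, the cost functions are quadratic, so that

$$F(x):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N=Mx+q .$$

In the jointly convex case, the solutions of the variational inequality defined by $F$ on the common feasible set are called *normalized* equilibria. We use the following model.

**Assumption 1.1**

(a) The matrices $M$ and $C$ are deterministic. The matrix $M$ is positive semidefinite, not necessarily symmetric, and $\|M\|\le1$. The rows of $C$ have norm at most one.

(b) The entries of $q$, $d$ and $A^1,\dots,A^N$ are independent random variables whose densities are bounded by $\phi$.

(c) With probability one, the entries of $q$ and $A^1,\dots,A^N$ lie in $[-1,1]$, and $P:=\{x\mid Cx\le d\}$ is a nonempty subset of $[-1,1]^n$.

This is smoothed analysis [24] in the bounded density form of Beier and Vöcking [4]. A typical example is a fixed, suitably scaled game in which each entry named in (b) receives independent noise, uniform on an interval of length $1/\phi$. Any sparsity or singularity of $M$ and $C$ is preserved. The data $R^\nu$ and $b^\nu$ are arbitrary and may depend on the random entries. In particular, a jointly convex game remains jointly convex, and the perturbation need not make its solution set finite.

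Normalized equilibria of monotone games can be computed efficiently; see [5] for a recent method. They usually form a small part of SOL, and other solutions may be preferable, for instance on grounds of fairness [16]. Several approaches therefore aim at the whole solution set.

Dreves and Kanzow [11] characterize all solutions of a jointly convex GNEP as the minima of a nonsmooth function; see [12] for general GNEPs. Under a Slater condition and a constant rank condition, this function is piecewise smooth, with pieces indexed by sets of active constraints. In their experiments, repeated local minimization finds points spread over SOL. There is no guarantee that a run ends at a solution or that all parts of SOL are found, and the number of possible pieces is exponential.

A second approach uses parametrized variational inequalities [14, 22]. In particular, Nabetani, Tseng and Fukushima [22] treat the multipliers of the shared constraints as prices, and we adopt this idea. Sampling the parameters produces individual solutions, as do the variants of Lemke's method in [23].

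Finite methods for the whole solution set are known for one-dimensional strategies [9] and for linear costs [10]. Multiparametric programming has also been applied to linear-quadratic GNEPs [15], and monotone parametric complementarity problems can be solved in an output-sensitive way [7]. As far as we know, no polynomial bound on the size of the output has been available when the numbers of variables and private constraints per player grow.

Our main result provides such a bound. Under Assumption 1.1, SOL is a union of polytopes whose expected number is at most

$$3\,\big(4+512\,p\,n^{7/2}\phi^4\big)^k. \tag{2}$$

Starting from the Nash equilibrium of the game without coupling constraints, a pivoting method lists them with an expected number of operations that exceeds (2) by a factor $O((n+p+k)^3)$. For fixed $k$, one can therefore also decide whether a solution exists and select a globally best solution for any convex quadratic criterion.

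The closest probabilistic results concern optimization problems. They bound the number of breakpoints of linear programs with one parameter [3, 24], the length of the lasso path [21], and the size of low-dimensional shadows of integral polytopes [18]. The idea of leaving the constraint matrix fixed and randomizing the objective and right-hand side comes from Kelner and Spielman [19]; see also [2]. Here we have several parameters and a matrix $M$ that may be nonsymmetric and singular. Moreover, the prices of different players may become large at unrelated rates. Unbounded prices occur where the Slater condition of [11] fails, which happens already at the solution $(0,1)$ of [11, Example 5.3].

Sect. 2 describes SOL through certain faces of one polyhedron. Sect. 3 bounds the expected number of their vertices, and Sect. 4 gives the algorithm and its consequences. Sect. 5 contains a weaker result for nonlinear games. Sect. 6 shows that some randomness is necessary and that the exponent in (2) has the right order. Sect. 7 contains final remarks.

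Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{Id}$ is the identity matrix. We write $c_i^T$ for the rows of $C$, and $C_I$ for the submatrix with rows in $I$. The relation $0\le u\perp v\ge0$ means $u,v\ge0$ and $u^Tv=0$. For a matrix $Y$, we put $\operatorname{vol}(Y):=\det(Y^TY)^{1/2}$. By Hadamard's inequality, this is at most the product of the column norms. Empty products and determinants equal one, and integration over an empty set of variables means evaluation.

## 2 Polyhedral reformulation of the solution set

Assumption 1.1 is in force in Sects. 2–4. Let

$$B:=\operatorname{diag}\big((A^1)^T,\dots,(A^N)^T\big)\in\mathbb R^{n\times k},$$

and let $B_K$ be its submatrix with columns in $K$. Each problem (1) is convex and linearly constrained. Hence $x\in\mathrm{SOL}$ if and only if there are $\lambda\in\mathbb R^p$ and $t=(t^1,\dots,t^N)\in\mathbb R^k$ with

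$$Mx+q+Bt+C^T\lambda=0,\qquad 0\le\lambda\perp d-Cx\ge0, \tag{3}$$

$$0\le t\perp -g(x)\ge0. \tag{4}$$

We call $t$ the vector of *prices*. For fixed $t$, system (3) describes a standard monotone Nash game. We need a classical property of such systems.

**Lemma 2.1** *Let $\tilde M$ be positive semidefinite, and let $\tilde C,\tilde q,\tilde d$ be arbitrary. The solutions $(x,\lambda)$ of*

$$\tilde Mx+\tilde q+\tilde C^T\lambda=0,\qquad 0\le\lambda\perp\tilde d-\tilde Cx\ge0$$

*form a convex set. Suppose that one solution is strictly complementary, that $I$ is the support of its multiplier, and that $\begin{pmatrix}\tilde M&\tilde C_I^T\\-\tilde C_I&0\end{pmatrix}$ is nonsingular. Then there is no other solution.*

*Proof* Two solutions $(x,\lambda)$ and $(x',\lambda')$ with slack vectors $v$ and $v'$ satisfy

$$0\le(x-x')^T\tilde M(x-x')=(v-v')^T(\lambda-\lambda')=-v^T\lambda'-(v')^T\lambda\le0 .$$

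Thus $v^T\lambda'=(v')^T\lambda=0$, which gives convexity. If $(x,\lambda)$ is strictly complementary with support $I$, it follows that $v'_I=0$ and $\lambda'_i=0$ for $i\notin I$. Both pairs then solve the same nonsingular linear system. □

Now define

$$Q:=\{(x,\lambda,t)\mid Mx+q+Bt+C^T\lambda=0,\ Cx\le d,\ \lambda\ge0,\ t\ge0\},$$

$$\Gamma:=\{(x,\lambda,t)\in Q\mid\lambda^T(d-Cx)=0\}.$$

The polyhedron $Q$ contains no line because $P$ is bounded. The set $\Gamma$ is the union of its faces

$$Q_I:=\{(x,\lambda,t)\in Q\mid C_Ix=d_I,\ \lambda_i=0\ (i\notin I)\},\qquad I\subseteq\{1,\dots,p\}.$$

A *vertex of $\Gamma$* is a vertex of $Q$ that lies in $\Gamma$. We denote the number of these vertices by $Z$. It does not depend on $R^\nu$ or $b^\nu$.

**Lemma 2.2** *With probability one, at every point of $Q$ the gradients of the $n$ equations and of the active inequalities are linearly independent.*

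*Proof* Fix $B$. Consider the $n$ equations together with any subset of the inequalities, written as equations. The bounds on $\lambda$ and $t$ have linearly independent gradients. Hence any nontrivial linear dependence involves one of the $n$ equations or a row of $Cx\le d$. The system can then be solvable only if $(q,d)$ satisfies a fixed nontrivial linear equation. This has probability zero, and there are finitely many subsets. □

From now on, we discard the null set on which Lemma 2.2 or Assumption 1.1 (c) fails. The *type* $(I,J,K)$ of a vertex of $\Gamma$ is given by

$$I:=\{i\mid\lambda_i>0\},\qquad J:=\{i\mid\lambda_i=0,\ c_i^Tx=d_i\},\qquad K:=\{j\mid t_j>0\}.$$

The number of active inequalities is $p+|J|+k-|K|$, and by Lemma 2.2 it equals $p+k$. Therefore $|J|=|K|$, and

$$G_{IJK}:=\begin{pmatrix}M&C_I^T&B_K\\-C_I&0&0\\-C_J&0&0\end{pmatrix}\quad\text{is nonsingular.} \tag{5}$$

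In particular, a vertex is determined by its type.

For $I\subseteq\{1,\dots,p\}$ and $K\subseteq\{1,\dots,k\}$, let $S_{I,K}$ be the projection onto the $x$-space of

$$\{(x,\lambda,t)\in Q_I\mid g(x)\le0,\ g_j(x)=0\ (j\in K),\ t_j=0\ (j\notin K)\}.$$

Each $S_{I,K}$ is a polytope, possibly empty. By (3) and (4), their union is SOL.

**Theorem 2.3** *Under Assumption 1.1, the following holds with probability one.*

(a) *SOL is the union of the at most $4^kZ$ polytopes $S_{I',K'}$ for which $K'$ is arbitrary and $I\subseteq I'\subseteq I\cup J$ for the type $(I,J,K)$ of some vertex of $\Gamma$.*

(b) *Each of these polytopes is an affine image of a polyhedron in $\mathbb R^k_+$ described by $p+2k$ linear constraints.*

(c) *$\Gamma$ contains exactly one point with $t=0$, and this point is a vertex.*

(d) *Any two vertices of $\Gamma$ are joined by a path of edges of $Q$ contained in $\Gamma$.*

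*Proof* (a) A nonempty face $Q_{I'}$ contains a vertex, whose type satisfies $I\subseteq I'\subseteq I\cup J$. Since $|J|\le k$, each vertex gives at most $2^k$ sets $I'$. There are $2^k$ sets $K'$.

(b) The slacks of the $p+k$ inequalities active at that vertex are affine coordinates on the solution space of the $n$ equations. The definition of $Q_{I'}$ sets $p$ of these coordinates to zero. In the remaining $k$ coordinates, $Q_{I'}$ is described by the other $p+k$ inequalities of $Q$. To obtain $S_{I',K'}$, we add the $k$ constraints $g(x)\le0$ and turn some inequalities into equations.

(c) For every $t\ge0$, system (3) is solvable, since a continuous variational inequality on a nonempty compact convex set has a solution [13, Corollary 2.2.5]. Thus $\Gamma\cap\{t=0\}$ is a nonempty union of faces of $Q$ and contains a vertex. This vertex has $K=\emptyset$, and hence $J=\emptyset$. Uniqueness follows from (5) and Lemma 2.1.

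(d) The projection $\pi:\Gamma\to\mathbb R^k_+$, $(x,\lambda,t)\mapsto t$, is onto, and its fibres are convex by Lemma 2.1. We claim that preimages of bounded sets are bounded. Otherwise there is a sequence in $\Gamma$ with bounded $(x,t)$, with $\|\lambda\|\to\infty$, and with a fixed support $I$ of $\lambda$. Dividing the equation in (3) by $\|\lambda\|$ and passing to a limit shows that the rows of $C_I$ are dependent, contrary to Lemma 2.2.

Consequently, $\pi$ maps closed sets to closed sets. A partition of $\Gamma$ into two nonempty closed sets cannot split a fibre, so it would induce such a partition of $\mathbb R^k_+$. Hence $\Gamma$ is connected. The graph of vertices and edges of each nonempty face $Q_I$ is connected, and two faces that meet have a common vertex. This proves (d). □

## 3 Expected size of the reformulation

Here we bound $\mathbb E Z$. For fixed $k$ there are only polynomially many pairs $(J,K)$, so the difficulty is the sum over the exponentially many sets $I$. The probability of a type is an integral containing $|\det G_{IJK}|$. We proceed as follows:

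- We bound this determinant by that of a regularized game, multiplied by an integrable function of the prices.
- We show that, for fixed prices, the regularized terms sum to less than three. The reason is that they expand into probabilities of events that are disjoint by Lemma 2.1.

We begin with two determinant inequalities. The first is related to the estimates for minors of monotone maps in [1].

**Lemma 3.1** *Let $H\in\mathbb R^{\ell\times\ell}$ be positive semidefinite with $\|H\|\le1$, and let $0<\varepsilon\le1$.*

(a) *For all $Y,W\in\mathbb R^{\ell\times s}$,*

$$\left|\det\begin{pmatrix}H&Y\\W^T&0\end{pmatrix}\right|\le\varepsilon^{-s}\operatorname{vol}(Y)\operatorname{vol}(W)\det(H+\varepsilon\,\mathrm{Id}).$$

(b) *For all $\tau_1,\dots,\tau_\ell\ge1$,*

$$\det\big(H+\varepsilon\operatorname{diag}(\tau_i)\big)\ge\det(H+\varepsilon\,\mathrm{Id})\prod_{i=1}^\ell\max\{1,\varepsilon^2\tau_i/4\}.$$

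*Proof* Put $H_\varepsilon:=H+\varepsilon\,\mathrm{Id}$. This matrix is positive definite, so $\det H_\varepsilon>0$.

(a) If $Y$ or $W$ has rank less than $s$, both sides vanish. Otherwise, let the columns of $Y_0$ and $W_0$ be orthonormal bases of $\ker Y^T$ and $\ker W^T$. QR factorizations of $Y$ and $W$ show that the left-hand side equals

$$\operatorname{vol}(Y)\operatorname{vol}(W)\,|\det(Y_0^THW_0)|.$$

The last factor is at most $\sigma_1\cdots\sigma_{\ell-s}$, where $\sigma_1\ge\dots\ge\sigma_\ell$ are the singular values of $H$. Since $H+H^T\succeq0$, we have $H_\varepsilon^TH_\varepsilon\succeq H^TH+\varepsilon^2\mathrm{Id}$. Therefore

$$\det H_\varepsilon\ge\prod_{i=1}^\ell(\sigma_i^2+\varepsilon^2)^{1/2}\ge\varepsilon^s\sigma_1\cdots\sigma_{\ell-s}.$$

(b) For $v=H_\varepsilon w$, the bound $\|H_\varepsilon\|\le2$ gives

$$v^TH_\varepsilon^{-1}v=w^TH_\varepsilon w\ge\varepsilon\|w\|^2\ge\tfrac\varepsilon4\|v\|^2.$$

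With $\Theta:=\varepsilon\operatorname{diag}(\tau_i-1)$, we have

$$\det(H_\varepsilon+\Theta)=\det H_\varepsilon\cdot\det\big(\mathrm{Id}+\Theta^{1/2}H_\varepsilon^{-1}\Theta^{1/2}\big).$$

The symmetric part of the last matrix is at least $\mathrm{Id}+\frac\varepsilon4\Theta$. By the Ostrowski–Taussky inequality, the determinant of a real positive definite matrix is at least that of its symmetric part. The assertion follows from $1+\varepsilon^2(\tau_i-1)/4\ge\max\{1,\varepsilon^2\tau_i/4\}$. □

Now fix $J$ and $K$ with $|J|=|K|=s$. Let $K_\nu$ be the part of $K$ belonging to player $\nu$, let $k_\nu:=|K_\nu|$, and put

$$T_K:=\{t\in\mathbb R^k\mid t_j>0\ (j\in K),\ t_j=0\ (j\notin K)\},\qquad\varepsilon:=\frac1{2n\phi}.$$

Assumption 1.1 implies $\phi\ge1/2$, so $\varepsilon\le1$. For $t\in T_K$ and $I$ disjoint from $J$, define

$$\tau_\nu:=\max\{1,\|t^\nu\|_\infty\},\qquad\Sigma(t):=\varepsilon\operatorname{diag}(\tau_1\mathrm{Id}_{n_1},\dots,\tau_N\mathrm{Id}_{n_N}),$$

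$$D_I(t):=\det\begin{pmatrix}M+\Sigma(t)&C_I^T\\-C_I&0\end{pmatrix},\qquad\psi(t):=\prod_{\nu:\,k_\nu>0}2\Big(\frac{4\sqrt n}{\varepsilon^3}\Big)^{k_\nu}\tau_\nu^{-k_\nu-1}.$$

Here $\tau_\nu=1$ for a player without coupling constraints. The matrix defining $D_I(t)$ is positive semidefinite, so $D_I(t)\ge0$. Neither $D_I$ nor $\psi$ depends on the random data.

**Lemma 3.2** *Let the entries of $B$ lie in $[-1,1]$, and let $t\in T_K$. Suppose that*

$$Mx+q+Bt+C_I^T\lambda_I=0 \tag{6}$$

*for some $x,q\in[-1,1]^n$ and some $\lambda_I$. Then $|\det G_{IJK}|\le\psi(t)D_I(t)$.*

*Proof* We may assume that $G_{IJK}$ is nonsingular. Then $C_I$ has full row rank. Since $C$ is block diagonal, $\ker C_I$ has an orthonormal basis matrix of the form $U=\operatorname{diag}(U_1,\dots,U_N)$, where $U_\nu$ has $\ell_\nu\ge0$ columns. Put

$$H:=U^TMU,\qquad Y:=U^TB_K,\qquad W:=U^TC_J^T,\qquad\kappa:=\det(C_IC_I^T).$$

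Complete $U$ to an orthogonal matrix $(U,U')$. Then $C_IU'$ is square, and its squared determinant is $\kappa$. Changing to this basis and expanding along the rows and columns indexed by $I$ gives

$$|\det G_{IJK}|=\kappa\left|\det\begin{pmatrix}H&Y\\W^T&0\end{pmatrix}\right|,\qquad D_I(t)=\kappa\det\big(H+U^T\Sigma(t)U\big). \tag{7}$$

The matrix $Y$ has full column rank and is block diagonal with blocks $Y_\nu\in\mathbb R^{\ell_\nu\times k_\nu}$. Hence $\ell_\nu\ge k_\nu$. The matrix $U^T\Sigma(t)U$ is diagonal, and its entry $\varepsilon\tau_\nu$ is repeated $\ell_\nu$ times. Lemma 3.1 (b) therefore yields

$$D_I(t)\ge\kappa\det(H+\varepsilon\,\mathrm{Id})\prod_\nu(\varepsilon^2\tau_\nu/4)^{k_\nu}. \tag{8}$$

Hadamard's inequality gives $\operatorname{vol}(W)\le1$. For $k_\nu>0$, we claim that

$$\operatorname{vol}(Y_\nu)\le2n^{k_\nu/2}/\tau_\nu. \tag{9}$$

The columns of $Y_\nu$ have norm at most $\sqrt n$, which proves (9) if $\tau_\nu=1$. Otherwise $\tau_\nu=t_j$ for some $j\in K_\nu$. Multiplying (6) by $U^T$ shows that

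$$\|Y_\nu t_{K_\nu}\|\le\|Mx+q\|\le2\sqrt n .$$

Replace column $j$ of $Y_\nu$ by $Y_\nu t_{K_\nu}/\tau_\nu$. This adds a combination of the other columns to column $j$, so the volume is unchanged. Hadamard's inequality now gives (9).

Finally, apply Lemma 3.1 (a) to the first identity in (7), and use (8), (9) and $\operatorname{vol}(Y)=\prod_\nu\operatorname{vol}(Y_\nu)$. □

Let $f_i$ be the density of $d_i$. For $I$ disjoint from $J$, define

$$w_I(x):=\prod_{i\in I}f_i(c_i^Tx)\prod_{i\notin I\cup J}\mathbb P(d_i>c_i^Tx).$$

**Lemma 3.3** *Let $t\in T_K$. Let $\rho(y)=\prod_{i=1}^n\rho_i(y_i)$, where each $\rho_i$ is a probability density on $\mathbb R$, and $\rho_i\le\phi/\tau_\nu$ everywhere if variable $i$ belongs to player $\nu$. Then*

$$\sum_{I:\,I\cap J=\emptyset}\ \int_{[-1,1]^n}\int_{\lambda_I>0}D_I(t)\,\rho(-Mx-C_I^T\lambda_I)\,w_I(x)\,\mathrm d\lambda_I\,\mathrm dx<3. \tag{10}$$

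*Proof* For $\alpha\subseteq\{1,\dots,n\}$, let $D_I^\alpha$ be the principal minor of $\begin{pmatrix}M&C_I^T\\-C_I&0\end{pmatrix}$ obtained by deleting the rows and columns in $\alpha$. These minors are nonnegative, and

$$D_I(t)=\sum_\alpha D_I^\alpha\prod_{i\in\alpha}\Sigma_{ii}(t). \tag{11}$$

Fix $\alpha$, let $\beta$ be its complement, and freeze the variables $x_\alpha$. We claim that

$$\sum_I\int_{\mathbb R^{\beta}}\int_{\lambda_I>0}D_I^\alpha\prod_{i\in\beta}\rho_i\big(-(Mx+C_I^T\lambda_I)_i\big)\,w_I(x)\,\mathrm d\lambda_I\,\mathrm dx_\beta\le1. \tag{12}$$

If $\beta=\emptyset$, only $I=\emptyset$ contributes, and the claim is $w_\emptyset(x)\le1$. Otherwise, let $\xi$ be a random vector with density $\rho$, independent of $d$. Consider the system

$$\Big(Mx+\xi+\sum_{i\notin J}\lambda_ic_i\Big)_\beta=0,\qquad0\le\lambda_i\perp d_i-c_i^Tx\ge0\quad(i\notin J) \tag{13}$$

in the unknowns $x_\beta$ and $\lambda_i$, $i\notin J$. It has the form of Lemma 2.1 with the positive semidefinite matrix $M_{\beta\beta}$.

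If $D_I^\alpha>0$, the affine map

$$(x_\beta,\lambda_I)\mapsto\big(-(Mx+C_I^T\lambda_I)_\beta,\ C_Ix\big)$$

is bijective, and its determinant has modulus $D_I^\alpha$. Use it to substitute for $(\xi_\beta,d_I)$. Then the term indexed by $I$ in (12) is exactly the probability that (13) has a strictly complementary solution whose multiplier has support $I$. By Lemma 2.1, these events are disjoint for different sets $I$ with $D_I^\alpha>0$. This proves (12).

Now insert (11) into (10), and use $\Sigma_{ii}(t)\rho_i\le\varepsilon\phi$ for $i\in\alpha$. Apply (12) and integrate over $x_\alpha\in[-1,1]^\alpha$. The left-hand side of (10) is then at most

$$\sum_\alpha(2\varepsilon\phi)^{|\alpha|}=(1+1/n)^n<3.\qquad\square$$

These lemmas give the central estimate of the paper.

**Theorem 3.4** *Under Assumption 1.1,*

$$\mathbb EZ\le3\,\big(1+128\,p\,n^{7/2}\phi^4\big)^k.$$

*Proof* We choose versions of the densities of all entries that are bounded by $\phi$ everywhere. Those of the entries of $q$ are chosen to vanish outside $[-1,1]$, and $f_q$ denotes their product. Fix $J$ and $K$ with $|J|=|K|=s$. Let $Z_{JK}$ count the vertices of type $(I,J,K)$ with arbitrary $I$.

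*Step 1: The probability of one type.* Condition on $B$. By (5), we only need to consider sets $I$ for which $G_{IJK}$ is nonsingular. For such a set, the linear map

$$(x,\lambda_I,t_K)\mapsto(-Mx-B_Kt_K-C_I^T\lambda_I,\ C_Ix,\ C_Jx)$$

has determinant of modulus $|\det G_{IJK}|$. A vertex of type $(I,J,K)$ is the preimage of $(q,d_I,d_J)$ under this map. It satisfies $x\in[-1,1]^n$, $\lambda_I>0$, $t\in T_K$, and $d_i>c_i^Tx$ for $i\notin I\cup J$.

We change variables and bound the densities $f_i$, $i\in J$, by $\phi$. The conditional probability of the type is then at most

$$\phi^s\int_{T_K}\int_{[-1,1]^n}\int_{\lambda_I>0}|\det G_{IJK}|\,f_q(-Mx-Bt-C_I^T\lambda_I)\,w_I(x)\,\mathrm d\lambda_I\,\mathrm dx\,\mathrm dt_K .$$

Wherever the integrand is nonzero, the argument of $f_q$ lies in $[-1,1]^n$. By Lemma 3.2, we may replace $|\det G_{IJK}|$ by $\psi(t)D_I(t)$. The resulting bound is also valid when $G_{IJK}$ is singular.

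*Step 2: Averaging over the coupling coefficients.* After this replacement, $B$ occurs only in the argument of $f_q$. Put

$$\rho^t(y):=\mathbb E_B\,f_q(y-Bt).$$

The components of $Bt$ involve disjoint sets of random entries. Hence $\rho^t$ is the product of the probability densities $\rho_i^t(y_i)=\mathbb E f_{q_i}(y_i-(Bt)_i)$, each of which is bounded by $\phi$.

Suppose that variable $i$ belongs to player $\nu$ and that $t^\nu\ne0$. Then $(Bt)_i=\sum_jt_j^\nu A^\nu_{ji}$ has a density bounded by $\phi/\|t^\nu\|_\infty$, because one of its independent summands does. The convolution $\rho_i^t$ satisfies the same bound at every point. Thus $\rho^t$ meets the hypothesis of Lemma 3.3. Summing over $I$ and using Tonelli's theorem, we obtain

$$\mathbb EZ_{JK}\le3\phi^s\int_{T_K}\psi(t)\,\mathrm dt_K .$$

*Step 3: Integration over all prices.* For every integer $r\ge1$,

$$\int_{\mathbb R^r_+}\max\{1,\|u\|_\infty\}^{-r-1}\,\mathrm du=1+\int_1^\infty r\tau^{-2}\,\mathrm d\tau=r+1 .$$

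Since $2(r+1)\le4^r$, it follows that

$$\mathbb EZ_{JK}\le3\Big(\frac{16\sqrt n\,\phi}{\varepsilon^3}\Big)^s=3\,(128\,n^{7/2}\phi^4)^s .$$

There are at most $\binom ksp^s$ pairs $(J,K)$ of size $s$. Summing over $s=0,\dots,k$ completes the proof. □

## 4 Computation of all solutions

Here we turn Theorem 2.3 into a method. Exploring adjacent complementary bases is a familiar technique in parametric programming, cf. [7]. Theorem 3.4 supplies the bound on its cost. As is usual in the smoothed analysis of pivoting methods, we count exact arithmetic operations and comparisons on real numbers.

**Algorithm 4.1**

1. Solve (3) for $t=0$, and put the resulting vertex of $\Gamma$ into a list.
2. Take an unprocessed vertex from the list. Relax each of its $p+k$ active inequalities in turn, and find the adjacent vertex of $Q$, if there is one, by a ratio test. Add it to the list if it is new and lies in $\Gamma$. Repeat until all listed vertices have been processed.
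3. For each listed vertex, of type $(I,J,K)$, output the polytopes $S_{I',K'}$ with $I\subseteq I'\subseteq I\cup J$ and $K'\subseteq\{1,\dots,k\}$, in the form of Theorem 2.3 (b).

Step 1 computes the Nash equilibrium of the game without coupling constraints. After a shift of $x$ that makes $P$ a subset of the positive orthant, this is a monotone linear complementarity problem. For rational data, such problems are solvable in polynomial time [20].

**Theorem 4.2** *Suppose that Assumption 1.1 holds, and let $R^\nu$ and $b^\nu$ be arbitrary, possibly depending on the random data. With probability one, Algorithm 4.1 returns a finite list of polytopes whose union is exactly SOL. The expected length of the list is at most*

$$\Lambda:=3\,\big(4+512\,p\,n^{7/2}\phi^4\big)^k,$$

*and the expected number of operations after Step 1 is $O\big((n+p+k)^3\Lambda\big)$.*

*Proof* By Theorem 2.3 (c), Step 1 yields a vertex. By Lemma 2.2, Step 2 examines every edge at each listed vertex. Theorem 2.3 (d) shows that all $Z$ vertices of $\Gamma$ are reached. By Theorem 2.3 (a), the output consists of at most $4^kZ$ polytopes with union SOL.

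At one vertex, the simplex tableau and all ratio tests cost $O((n+p+k)^3)$ operations. The same bound covers the list searches if the types are stored as binary strings in a prefix tree. Each polytope is obtained from the tableau within the same bound. Finally, $4^k\,\mathbb EZ\le\Lambda$ by Theorem 3.4. □

Steps 1 and 2 do not use $R^\nu$ or $b^\nu$. One run of these steps therefore serves all resource levels $b$ of a jointly convex game.

**Corollary 4.3** *Suppose that Assumption 1.1 holds and that $k$ is fixed. After Step 1 of Algorithm 4.1, each of the following tasks can be carried out exactly with an expected number of operations polynomial in $n$, $p$ and $\phi$:*

(a) *deciding whether the GNEP has a solution, and whether it has more than one;*

(b) *minimizing a given linear or convex quadratic function globally over SOL;*

(c) *evaluating $V(x):=\frac12\operatorname{dist}(x,\mathrm{SOL})^2$ and finding a solution nearest to a given $x$, if $\mathrm{SOL}\ne\emptyset$.*

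*Proof* By Theorem 2.3 (b), task (b) splits into convex quadratic programs on polyhedra in $\mathbb R^k_+$ with $p+2k$ constraints. A feasible program of this kind attains its minimum, since its image in the $x$-space is compact. Its optimal set has an extreme point. Such a point is the unique minimizer on the affine space defined by its active constraints, and at most $k$ of these constraints define that space. Inspecting all sets of at most $k$ constraints therefore solves the program or shows that it is infeasible. For fixed $k$, this takes polynomially many operations per polytope.

Task (c) is a special case of (b). For (a), minimize and maximize each coordinate. □

**Remark 4.4** Dreves and Kanzow [11, Sect. 4] ask when the Clarke stationary points of their reformulation are solutions. The function $V$ is another unconstrained reformulation whose zeros are all solutions. It is piecewise continuously differentiable, being a minimum of finitely many $C^1$ functions. If $y$ is a solution nearest to $x$, then $V'(x;y-x)\le-2V(x)$. Hence every point without a first-order descent direction is a solution.

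The corresponding statement for Clarke stationarity cannot hold for all monotone games. Harker's game ([17], [11, Example 5.2]) has a positive definite matrix $M$, and its solution set consists of an isolated point and a segment. Let $f\ge0$ be any locally Lipschitz function with bounded level sets that vanishes exactly on this set. Then $f$ satisfies the Palais–Smale condition and has a positive minimum on a small sphere separating two of its zeros. The nonsmooth mountain pass theorem [6] gives a Clarke stationary point at which $f>0$.

## 5 Nonlinear games under a Slater condition

For nonlinear games, each set of active constraints turns the optimality conditions into one system of equations. Systems of this kind define the smooth pieces in [11]. Here we show that, in expectation, only polynomially many active sets occur at solutions. We require strong monotonicity and a quantitative Slater condition, but only the private right-hand sides have to be random.

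**Assumption 5.1**

(a) The functions $\theta_\nu$ are continuously differentiable, and $F$ is strongly monotone on $\mathbb R^n$ with modulus $\gamma>0$.

(b) There are $p\ge1$ private constraints $c_i(x)\le d_i$, each involving the variables of one player. There are $k$ coupling constraints, those of player $\nu$ having the form $g_j^\nu(x)=a_j^\nu(x^\nu)+r_j^\nu(x^{-\nu})\le0$. The functions $c_i$ and $a_j^\nu$ are convex, continuously differentiable and globally Lipschitz with constant one. The functions $r_j^\nu$ are continuous.

(c) The $d_i$ are independent with densities bounded by $\phi$, and all other data are deterministic. With probability one, $P:=\{x\mid c(x)\le d\}$ is nonempty and each $\theta_\nu$ varies by at most one on $P$.

For $\eta>0$, let $\mathrm{SOL}_\eta$ consist of the solutions $x$ with the following property: each player has a strategy $\hat y^\nu$ that satisfies the private constraints strictly and has $g_j^\nu(\hat y^\nu,x^{-\nu})\le-\eta$ for all $j$. We write $I(x):=\{i\mid c_i(x)=d_i\}$.

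**Theorem 5.2** *Under Assumption 5.1, the expected number of different sets $I(x)$ with $x\in\mathrm{SOL}_\eta$ is at most $3L^k$, where*

$$L:=\Big\lceil\frac{16\,k\,p^2\phi}{\gamma\eta}\Big\rceil .$$

*Proof* *Step 1: A parametrization with bounded prices.* At $x\in\mathrm{SOL}_\eta$, every player has KKT multipliers, and $x^\nu$ minimizes the corresponding Lagrangian. Hence

$$\theta_\nu(x)\le\theta_\nu(\hat y^\nu,x^{-\nu})-\eta\|t^\nu\|_1 ,$$

so that $t\in[0,1/\eta]^k$.

For $t\ge0$ and $J\subseteq\{1,\dots,p\}$, let $x^J(t)$ solve the variational inequality with mapping $F+\sum_{\nu,j}t_j^\nu\nabla a_j^\nu$ on the set $\{x\mid c_i(x)\le d_i\ (i\notin J)\}$. This mapping is strongly monotone with modulus $\gamma$. Thus $x^J(t)$ exists and is unique, and adding the inequalities for $t$ and $t'$ gives

$$\|x^J(t)-x^J(t')\|\le\|t-t'\|_1/\gamma. \tag{14}$$

Write $x(t):=x^\emptyset(t)$. Every point of $\mathrm{SOL}_\eta$ equals $x(t)$ for some $t\in[0,1/\eta]^k$. By convexity, $x^J(t)=x(t)$ whenever the constraints in $J$ are inactive at $x(t)$.

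*Step 2: Changes of the active set in a small cube.* Divide $[0,1/\eta]^k$ into $L^k$ equal cubes. By (14), each $x^J$ varies by at most $h:=1/(16p^2\phi)$ on each cube. Fix a cube and a point $t_0$ in it. Call a set $J$ *critical* if

$$|c_i(x^J(t_0))-d_i|\le2h\quad\text{for all }i\in J.$$

Since $x^J(t_0)$ does not depend on $d_J$, this has probability at most $(4\phi h)^{|J|}=(2p)^{-2|J|}$.

For $t$ in the cube, put

$$J_1:=I(x(t))\setminus I(x(t_0)),\qquad J_2:=I(x(t_0))\setminus I(x(t)).$$

The point $x^{J_1}(t_0)=x(t_0)$ is within distance $h$ of $x(t)$, so $J_1$ is critical. Since $x^{J_2}(t)=x(t)$, the point $x^{J_2}(t_0)$ is within distance $2h$ of $x(t_0)$. Thus $J_2$ is critical as well.

*Step 3: Counting.* For given $d$, the pair $(J_1,J_2)$ determines $I(x(t))$. The probability that two given sets are both critical is at most the geometric mean of the two individual probabilities. The expected number of active sets in one cube is therefore at most

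$$\sum_{J_1,J_2}(2p)^{-|J_1|-|J_2|}=\Big(1+\frac1{2p}\Big)^{2p}<3.\qquad\square$$

## 6 Lower bounds

We return to linear-quadratic games. We first show that Theorem 4.2 has no worst-case counterpart, even for the smallest jointly convex games. The construction uses the known device of simulating arithmetic gates by best responses, cf. [8].

**Theorem 6.1** *Given a Boolean formula in conjunctive normal form, one can construct in polynomial time a jointly convex linear-quadratic game with two players, a positive definite matrix $M$, private constraints $0\le x\le1$ and one shared constraint, such that*

$$|\mathrm{SOL}|=1+\text{the number of satisfying assignments}.$$

*In particular, such games can have $2^s+1$ isolated solutions with $n=6s+4$, and it is NP-hard to decide whether they have a non-normalized solution.*

*Proof* Let the formula have $s\ge1$ variables, none occurring twice in one clause. Write $[\,\cdot\,]$ for the projection onto $[0,1]$. For $u\in[0,1]$, put $u_1:=u$ and

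$$\beta_i:=[3u_i-1],\qquad\alpha_i:=[2\beta_i-1],\qquad u_{i+1}:=[3u_i-2\beta_i]\qquad(i=1,\dots,s).$$

Give the two literals of variable $i$ the values $\beta_i$ and $1-\beta_i$. For each clause $c$, let $\gamma_c:=[1-\text{sum of its literal values}]$. Finally, put

$$h:=u_{s+1}+\sum_i(\beta_i-\alpha_i)+\sum_c\gamma_c,\qquad f:=[1-u-h].$$

Since $\beta_i-\alpha_i=\min\{\beta_i,1-\beta_i\}$, all terms of $h$ are nonnegative. If $h=0$, then $\beta\in\{0,1\}^s$ is a satisfying assignment. In this case $u_{i+1}=3u_i-2\beta_i$ and $u_{s+1}=0$, so

$$u=2\sum_i\beta_i3^{-i}\le1-3^{-s}.$$

Conversely, this value of $u$ gives $h=0$ for every satisfying assignment $\beta$. Hence $f\ge1-u$ holds exactly for $u=1$ and for one value of $u$ per satisfying assignment.

List $u$ and the projected quantities in their order of definition as $z_1=u,z_2,\dots,z_r=f$. For $i\ge2$ we have $z_i=[\ell_i(z_1,\dots,z_{i-1})]$, where $\ell_i$ is affine and its coefficients have modulus at most three. Set $\ell_1:=1$, $n:=2r$ and $\delta:=1/(4n)$. Player 1 controls $z\in[0,1]^r$, player 2 controls $w\in[0,1]^r$, and

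$$\theta_1:=\frac12\sum_{i=1}^r\delta^{4i-2}\big(z_i-\ell_i(w_1,\dots,w_{i-1})\big)^2,\qquad\theta_2:=\frac12\sum_{i=1}^r\delta^{4i}(w_i-z_i)^2 .$$

The shared constraint is $z_1+w_r\le1$.

In the order $z_1,w_1,z_2,w_2,\dots$, we have $M=D^2(\mathrm{Id}-E)$, where $D=\operatorname{diag}(\delta,\dots,\delta^n)$ and $E$ is strictly lower triangular with entries of modulus at most three. Then $D^{-1}MD^{-1}=\mathrm{Id}-DED^{-1}$ and $\|DED^{-1}\|\le3n\delta<1$. Thus $M$ is positive definite, and there is exactly one normalized equilibrium.

Both players' problems separate into scalar problems. A point $(z,w)\in[0,1]^n$ is therefore a solution if and only if

$$z_i=[\ell_i(w_1,\dots,w_{i-1})]\ \ (i\ge2),\qquad w_i=z_i\ \ (i<r),$$

$$z_1=1-w_r,\qquad w_r=\min\{z_r,1-z_1\}.$$

The first line says that $z$ is the sequence computed from $u=z_1$. The second says that $w_r=1-u$ and $f\ge1-u$. This gives the stated number of solutions. A formula without clauses has $r=3s+2$ and $2^s$ satisfying assignments. □

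If player 2 receives the additional coupling constraint $z_1\le1-3^{-s}$, only the solution with $u=1$ is removed. Thus, without joint convexity, the existence of a solution is NP-hard to decide for $k=3$ and positive definite $M$.

The next result shows that the degree of the polynomial in Theorem 4.2 must grow linearly with $k=mN$.

**Theorem 6.2** *For all integers $N\ge2$ and $m,L\ge1$, there is a random jointly convex game with $N$ players and $m$ shared constraints that satisfies Assumption 1.1 with $n\le2LmN$, $p=2n$ and $\phi=32n^3$, and whose solution set is, with probability one, not a union of fewer than $L^{(N-1)m}$ convex sets.*

*Proof* Each player $\nu<N$ has variables $x_{\nu j\ell}$ with $j=1,\dots,m$ and $\ell=1,\dots,2L$. Player $N$ has $m$ variables. Thus $n=2Lm(N-1)+m$. Put $a:=1/(8n)$, $\delta:=1/(64n^3)$, $M:=0$ and $b:=0$.

In the nominal game, all variables have bounds $\pm1/2$. The variable $x_{\nu j\ell}$ has cost coefficient $-a(2L+1-\ell)$. Its coefficient is $a$ in shared constraint $j$ and zero in the others. For the last player, $A^N=\frac12\mathrm{Id}$, and all cost coefficients are $-1/2$. Add independent noise, uniform on $[-\delta,\delta]$, to every entry of $q$, $d$ and $A^1,\dots,A^N$.

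The *reduced costs* are the components of $q+Bt$. System (3) requires them to be nonpositive at upper bounds, nonnegative at lower bounds and zero in between. The reduced cost of $x_{\nu j\ell}$ differs from its nominal value

$$a(t_j^\nu+\ell-2L-1)$$

by at most $\delta(1+m\|t^\nu\|_\infty)$. This error is less than $a/2$ if $\|t^\nu\|_\infty\le2n$.

Choose $\ell_{\nu j}\in\{2,4,\dots,2L\}$ for all $\nu<N$ and all $j$. Put $x_{\nu j\ell}$ at its upper bound if $\ell\le\ell_{\nu j}$, and at its lower bound otherwise. Determine $x^N$ so that all shared constraints are active. In the maximum norm, the inverses of $A^N$ and $(A^N)^T$ have norm at most $64/31$, and the other players contribute at most $n(a+\delta)\le9/64$ to each constraint. Hence $\|x^N\|_\infty\le9/31$, so $x^N$ lies inside its bounds.

The prices $t^N:=-(A^N)^{-T}q^N$ differ from one by at most $2/31$ and are therefore positive. For $\nu<N$, the prices $t_j^\nu:=2L+\frac12-\ell_{\nu j}$ give all reduced costs the required signs. We have thus constructed $L^{(N-1)m}$ solutions.

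Suppose that the midpoint of two different such solutions were a solution, with prices $t$. Fix $\nu<N$ and put $\tau:=\|t^\nu\|_\infty$. All variables $x_{\nu j1}$ are at their upper bounds. Choosing $j$ with $t_j^\nu=\tau$ gives

$$a(\tau-2L)\le\delta(1+m\tau)\le\tfrac a2(1+\tau).$$

Hence $\tau\le4L+1\le2n$. On the other hand, for some $\nu<N$ and some $j$, two consecutive variables $x_{\nu j\ell}$ and $x_{\nu j,\ell+1}$ lie strictly between their bounds. Their reduced costs must both vanish. This is impossible, since their nominal values differ by $a$ and each error is less than $a/2$.

Consequently, a convex subset of SOL contains at most one of the constructed solutions. □

## 7 Final remarks

For monotone linear-quadratic GNEPs with a fixed number of coupling constraints, the solution set can be exponentially complicated. Under Assumption 1.1, however, it has an exact description of expected polynomial size, which can be found by pivoting from one ordinary Nash equilibrium. This description includes the non-normalized solutions and those at which the Slater condition fails.

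The result concerns the perturbed game. It does not assert that every solution of an unperturbed game is close to a solution of the perturbed one. The constants and the powers of $n$ and $\phi$ have not been optimized, and we have not tested the method numerically. For nonlinear games, we have only counted active sets. Whether that count remains polynomial without strong monotonicity or a Slater margin, when more of the data are perturbed, is left open.

## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613 (2025)
3. Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. arXiv:2504.04197 (2025)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
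5. Bemporad, A., Tatarenko, T.: A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems. arXiv:2611.18351 (2026)
6. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
7. Columbano, S., Fukuda, K., Jones, C.: An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices. arXiv:0807.2318 (2008)
8. Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM J. Comput. **39**, 195–259 (2009)
9. Dreves, A.: Finding all solutions of affine generalized Nash equilibrium problems with one-dimensional strategy sets. Math. Methods Oper. Res. **80**, 139–159 (2014)
10. Dreves, A.: Computing all solutions of linear generalized Nash equilibrium problems. Math. Methods Oper. Res. **85**, 207–221 (2017)
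11. Dreves, A., Kanzow, C.: Nonsmooth optimization reformulations characterizing all solutions of jointly convex generalized Nash equilibrium problems. Comput. Optim. Appl. **50**, 23–48 (2011)
12. Dreves, A., Kanzow, C., Stein, O.: Nonsmooth optimization reformulations of player convex generalized Nash equilibrium problems. J. Glob. Optim. **53**, 587–614 (2012)
13. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems I. Springer, New York (2003)
14. Facchinei, F., Sagratella, S.: On the computation of all solutions of jointly convex generalized Nash equilibrium problems. Optim. Lett. **5**, 531–547 (2011)
15. Hall, S., Bemporad, A.: Solving multiparametric generalized Nash equilibrium problems and explicit game-theoretic model predictive control. Preprint (2025)
16. Hall, S., Nax, H.H., Bolognani, S.: Fair selection of generalized Nash equilibria: a comparability perspective. arXiv:2611.09060 (2026)
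17. Harker, P.T.: Generalized Nash games and quasi-variational inequalities. Eur. J. Oper. Res. **54**, 81–94 (1991)
18. Kelner, J.A., Nikolova, E.: On the hardness and smoothed complexity of quasi-concave minimization. In: Proceedings of the 48th IEEE Symposium on Foundations of Computer Science (2007)
19. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proceedings of the 38th ACM Symposium on Theory of Computing, pp. 51–60 (2006)
20. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
21. Li, Y., Singer, Y.: The well-tempered lasso. In: Proceedings of the 35th International Conference on Machine Learning (2018)
22. Nabetani, K., Tseng, P., Fukushima, M.: Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. Comput. Optim. Appl. **48**, 423–452 (2011)
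23. Schiro, D.A., Pang, J.-S., Shanbhag, U.V.: On the solution of affine generalized Nash equilibrium problems with shared constraints by Lemke's method. Math. Program. **142**, 1–46 (2013)
24. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
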